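\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Deep Structured Teams with Noisy Measurements:\\ A Short Proof of the Finite-Horizon LQG Separation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the separation theorem of Arabneydi and Aghdam for finite-horizon linear quadratic deep structured teams. In this model, each agent sees its own noisy measurement and a weighted average of all measurements. Initial states and noises are Gaussian and i.i.d.\ across agents, and the cost matrices satisfy the usual definiteness conditions. The theorem says that two Kalman filters and two Riccati equations, of dimension independent of the number of agents, give a strategy that is optimal among all strategies, linear or not. Our proof rests on one observation: the matrices of the joint system lie in a family that is closed under every operation in the Kalman and Riccati recursions. The centralized optimal gains therefore lie in the same family, and an agent can apply such gains knowing only its own signal and the weighted average. The argument allows zero influence factors, singular covariances and a structured class of correlated noises. It also restores a term missing from one displayed formula of the original theorem.
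\end{abstract}

\section{Introduction}

Power grids, robot fleets and communication networks are run by many agents that share an objective but not their data. For a single decision-maker in a linear quadratic Gaussian (LQG) system, the optimal controller is a Kalman filter followed by a linear gain~\cite{kalman,astrom}. With several decision-makers, affine strategies remain optimal under partially nested information~\cite{hochu}, but under other information structures nonlinear strategies can do better~\cite{wits}. When a decentralized problem does have a simple exact solution, it is useful to isolate the reason.

Deep structured teams~\cite{deep} are systems whose agents interact through weighted averages of their states and actions. Arabneydi and Aghdam~\cite[Theorem~1]{source} solved the LQG problem in which each agent observes its own noisy measurement and the weighted average of all measurements. Their proof applies a gauge transformation that replaces each variable by its deviation from the weighted average. These deviations are correlated and linearly dependent. Deriving their filter takes eleven lemmas and a matrix inversion formula, after which the control problem is referred to earlier work. We know of no other published proof of this theorem.

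In this paper, we stay in the original coordinates. Let $\Pi$ be the orthogonal projection onto the vector of influence factors. Every matrix of the joint system, including the noise covariances, has the form
\[
(I-\Pi)\otimes M+\Pi\otimes N .
\]
Such matrices are added, multiplied, transposed and inverted by operating on $M$ and $N$ separately. Hence the centralized Kalman and Riccati recursions each consist of two small recursions running side by side, and the $i$-th block row of the centralized controller is the strategy of~\cite{source}. One argument settles estimation and control together. It needs no change of basis, no cross-covariances between agents and no independence argument between subsystems. The only other ingredient is the textbook LQG theorem for one decision-maker, whose proof we include.

The ideas behind this argument have a long history. Solving the centralized problem and then checking that the agents can implement its solution is the method of Arabneydi and Mahajan~\cite{mft}, in whose model the average state is observed exactly. That a controller can inherit the algebraic structure of a symmetric plant is a recurring theme; see Hazewinkel and Martin~\cite{hm}, Hovd and Skogestad~\cite{hs}, and~\cite{bpd,pr}. For state feedback, Madjidian and Mirkin~\cite{mm} obtain diagonal-plus-rank-one gains by an orthogonal change of coordinates, and Gao and Mahajan~\cite{gm} treat symmetric coupling matrices by spectral decomposition. We claim none of these principles. Our contribution is to show that the closure property, applied to the filter as well as to the regulator, yields the whole theorem of~\cite{source}.

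Section~\ref{sec:problem} describes the model. Section~\ref{sec:gains} computes the centralized gains in three steps. Section~\ref{sec:main} proves the theorem and gives two extensions, and Section~\ref{sec:conclusions} concludes.

\section{Problem formulation}\label{sec:problem}

We write $\mathbb N_n=\{1,\ldots,n\}$, $y_{1:t}=(y_1,\ldots,y_t)$ and $|x|_M^2=x^\intercal Mx$, and we use $\otimes$ for the Kronecker product. The notation $M\succeq0$ (respectively, $M\succ0$) means that $M$ is symmetric and positive semi-definite (respectively, definite). The Moore--Penrose inverse $M^\dagger$ is the unique matrix $X$ such that $MXM=M$, $XMX=X$, and $MX$ and $XM$ are symmetric~\cite{penrose}. It equals $M^{-1}$ when $M$ is invertible.

Fix a horizon $T$, a number of agents $n\geq1$, and real influence factors $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_n)^\intercal$ with $\frac1n\sum_i\alpha_i^2=1$. Given one vector $s^i$ per agent, $\mathbf s$ denotes the stacked vector, and
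\[
\bar s:=\frac1n\sum_{i=1}^n\alpha_is^i,\qquad \Delta s^i:=s^i-\alpha_i\bar s .
\]
The state $x^i_t$, action $u^i_t$ and measurement $y^i_t$ of agent $i$ satisfy
\begin{equation}\label{eq:model}
\begin{aligned}
x^i_{t+1}&=A_tx^i_t+B_tu^i_t+E_tw^i_t+\alpha_i(\bar A_t\bar x_t+\bar B_t\bar u_t+\bar E_t\bar w_t),\\
y^i_t&=C_tx^i_t+S_tv^i_t+\alpha_i(\bar C_t\bar x_t+\bar S_t\bar v_t).
\end{aligned}
\end{equation}
The average $\bar x_t$ is the \emph{deep state}. The vectors $x^i_1\sim\mathcal N(\mu^x,\Sigma^x)$, $w^i_t\sim\mathcal N(0,\Sigma^w_t)$ and $v^i_t\sim\mathcal N(0,\Sigma^v_t)$, for $i\in\mathbb N_n$ and $t\in\mathbb N_T$, are mutually independent. Their covariances may be singular. We abbreviate
\[
\tilde K_t:=K_t+\bar K_t,\qquad K\in\{A,B,E,C,S,Q,R\},
\]
where $Q_t,\bar Q_t,R_t,\bar R_t$ are the weights in the team cost
\begin{equation}\label{eq:cost}
J_n:=\Exp\Big[\frac1n\sum_{t=1}^T\sum_{i=1}^n\big(|x^i_t|^2_{Q_t}+|u^i_t|^2_{R_t}+|\bar x_t|^2_{\bar Q_t}+|\bar u_t|^2_{\bar R_t}\big)\Big].
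\end{equation}
The following condition, taken from~\cite{source}, is in force throughout.

\begin{Assumption}\label{ass}
For all $t\in\mathbb N_T$, $Q_t\succeq0$, $\tilde Q_t\succeq0$, $R_t\succ0$ and $\tilde R_t\succ0$.
\end{Assumption}

Under \emph{imperfect deep state sharing} (IDSS), a strategy is a collection of Borel functions $g^i_t$ with
\[
u^i_t=g^i_t(y^i_{1:t},\bar y_{1:t}).
\]
A strategy is \emph{centralized} if $\mathbf u_t$ is a Borel function of $\mathbf y_{1:t}$. This larger class contains every IDSS strategy. Under any centralized strategy, the history $\mathcal H_t:=(\mathbf y_{1:t},\mathbf u_{1:t-1})$ generates the same $\sigma$-field as $\mathbf y_{1:t}$.

\begin{Problem}\label{prob}
Minimize $J_n$ over all IDSS strategies.
\end{Problem}

\section{Derivation of Kalman and control gains}\label{sec:gains}

We begin with the classical result for one decision-maker. By a \emph{model} we mean a list of matrices
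\begin{equation}\label{eq:data}
(A_t,B_t,E_t,C_t,S_t,Q_t,R_t;\ \Sigma^x,\Sigma^w_t,\Sigma^v_t)_{t\in\mathbb N_T}
\end{equation}
of compatible sizes, with $R_t\succ0$ and $Q_t,\Sigma^x,\Sigma^w_t,\Sigma^v_t\succeq0$. Its Kalman recursion starts from $\Sigma_{1|0}=\Sigma^x$ and reads
\begin{equation}\label{eq:kalman}
\begin{aligned}
F_t&=C_t\Sigma_{t|t-1}C_t^\intercal+S_t\Sigma^v_tS_t^\intercal, &
L_t&=\Sigma_{t|t-1}C_t^\intercal F_t^\dagger,\\
\Sigma_{t|t}&=\Sigma_{t|t-1}-L_tC_t\Sigma_{t|t-1},\quad &
\Sigma_{t+1|t}&=A_t\Sigma_{t|t}A_t^\intercal+E_t\Sigma^w_tE_t^\intercal .
\end{aligned}
\end{equation}
Its Riccati recursion starts from $P_{T+1}=0$ and reads
\begin{equation}\label{eq:riccati}
G_t=R_t+B_t^\intercal P_{t+1}B_t,\qquad
\theta_t=-G_t^{-1}B_t^\intercal P_{t+1}A_t,\qquad
P_t=Q_t+A_t^\intercal P_{t+1}A_t-\theta_t^\intercal G_t\theta_t .
\end{equation}

\begin{Lemma}[Classical LQG theorem~\cite{kalman,astrom}]\label{lem:lqg}
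Given a model~\eqref{eq:data}, let $x_{t+1}=A_tx_t+B_tu_t+E_tw_t$ and $y_t=C_tx_t+S_tv_t$, where $x_1\sim\mathcal N(\mu,\Sigma^x)$, $w_t\sim\mathcal N(0,\Sigma^w_t)$ and $v_t\sim\mathcal N(0,\Sigma^v_t)$, $t\in\mathbb N_T$, are mutually independent. Let $u_t$ be a Borel function of $y_{1:t}$. Put $\hat x_{1|0}=\mu$ and
\begin{equation}\label{eq:filter}
\hat x_{t|t}=\hat x_{t|t-1}+L_t(y_t-C_t\hat x_{t|t-1}),\qquad
\hat x_{t+1|t}=A_t\hat x_{t|t}+B_tu_t .
\end{equation}
\begin{enumerate}
\item[(a)] Under every strategy and for $k\in\{t,t+1\}$, the conditional law of $x_k$ given $y_{1:t}$ is $\mathcal N(\hat x_{k|t},\Sigma_{k|t})$.
\item[(b)] Each $G_t$ is positive definite. A strategy minimizes $J:=\Exp\sum_{t=1}^T(|x_t|^2_{Q_t}+|u_t|^2_{R_t})$ if and only if $u_t=\theta_t\hat x_{t|t}$ almost surely for all $t$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Put $\xi_t=x_t-\hat x_{t|t-1}$, $e_t=x_t-\hat x_{t|t}$ and $p_t=y_t-C_t\hat x_{t|t-1}$. Then
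\[
\xi_1=x_1-\mu,\qquad p_t=C_t\xi_t+S_tv_t,\qquad e_t=\xi_t-L_tp_t,\qquad \xi_{t+1}=A_te_t+E_tw_t .
\]
No action appears here, so these vectors are centered, jointly Gaussian and the same for all strategies.

Suppose that $\xi_t$ has covariance $\Sigma_{t|t-1}$ and is uncorrelated with $p_{1:t-1}$, as is the case for $t=1$. Since $v_t$ is independent of $(\xi_t,p_{1:t-1})$, the vector $p_t$ is uncorrelated with $p_{1:t-1}$, has covariance $F_t$, and satisfies $\Exp[\xi_tp_t^\intercal]=\Sigma_{t|t-1}C_t^\intercal$. A centered vector lies almost surely in the range of its covariance, so $p_t^\intercal=p_t^\intercal F_t^\dagger F_t$. Therefore $\Exp[\xi_tp_t^\intercal]=L_tF_t$, that is, $\Exp[e_tp_t^\intercal]=0$. It follows that $e_t$ is uncorrelated with $p_{1:t}$ and that $\Cov(e_t)=\Exp[e_t\xi_t^\intercal]=\Sigma_{t|t}$. Since $w_t$ is independent of $(e_t,p_{1:t})$, the supposition holds at $t+1$, and hence at all times.

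By joint Gaussianity, $e_t$ and $\xi_{t+1}$ are independent of $p_{1:t}$. For a fixed strategy, $\hat x_{t|t-1}$ is a function of $y_{1:t-1}$. Induction on $y_t=p_t+C_t\hat x_{t|t-1}$ then shows that $y_{1:t}$ is a function of $p_{1:t}$. Thus $e_t$ and $\xi_{t+1}$ are independent of $y_{1:t}$, while $\hat x_{t|t}$ and $\hat x_{t+1|t}$ are functions of it. This proves (a).

(b) If $P_{t+1}\succeq0$, then $G_t\succ0$, and expanding both sides gives, for all $x$ and $u$,
\begin{equation}\label{eq:square}
|x|^2_{Q_t}+|u|^2_{R_t}+|A_tx+B_tu|^2_{P_{t+1}}=|x|^2_{P_t}+|u-\theta_tx|^2_{G_t}.
\end{equation}
The choice $u=\theta_tx$ shows that $P_t\succeq0$, so~\eqref{eq:square} holds for all $t$. Since $R_t\succ0$ and $Q_t\succeq0$, the cost is finite exactly when all actions are square integrable. In that case, evaluate~\eqref{eq:square} at $(x_t,u_t)$, take expectations and sum over $t$. The noise $w_t$ is centered and independent of $(x_t,u_t)$, and $e_t$ is centered and independent of $u_t-\theta_t\hat x_{t|t}$. The cross terms therefore vanish, and the sum telescopes to
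\begin{equation}\label{eq:value}
J=\Exp|x_1|^2_{P_1}+\sum_{t=1}^T\Exp\big[|E_tw_t|^2_{P_{t+1}}+|\theta_te_t|^2_{G_t}\big]+\sum_{t=1}^T\Exp|u_t-\theta_t\hat x_{t|t}|^2_{G_t}.
\end{equation}
Only the last sum depends on the strategy. It is zero exactly when $u_t=\theta_t\hat x_{t|t}$ almost surely for all $t$, and this affine strategy has finite cost.
\end{proof}

Everything specific to the team problem is contained in the next three steps.

\subsection{Step 1: Paired matrices}

Let $\Pi:=\frac1n\boldsymbol\alpha\boldsymbol\alpha^\intercal$. For matrices $M$ and $N$ of equal size, define
\[
\pair MN:=(I_n-\Pi)\otimes M+\Pi\otimes N=I_n\otimes M+\Pi\otimes(N-M).
\]

\begin{Lemma}[Closure]\label{lem:pair}
The map $(M,N)\mapsto\pair MN$ is linear and, for compatible sizes,
\begin{equation}\label{eq:rules}
\pair MN\pair{M'}{N'}=\pair{MM'}{NN'},\qquad
\pair MN^\intercal=\pair{M^\intercal}{N^\intercal},\qquad
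\pair MN^\dagger=\pair{M^\dagger}{N^\dagger}.
\end{equation}
If $M$ and $N$ are both positive semi-definite, or both positive definite, then so is $\pair MN$. Finally, if $\mathbf r=\pair MN\mathbf s$, then
\begin{equation}\label{eq:rows}
r^i=Ms^i+\alpha_i(N-M)\bar s,\qquad \bar r=N\bar s,\qquad \Delta r^i=M\Delta s^i .
\end{equation}
\end{Lemma}

\begin{proof}
Since $\boldsymbol\alpha^\intercal\boldsymbol\alpha=n$, the matrices $\Pi$ and $I_n-\Pi$ are symmetric idempotents with product zero. This gives the first two rules in~\eqref{eq:rules}. The third follows because the equations defining the Moore--Penrose inverse involve only products and transposes. If $M,N\succeq0$, then $\pair MN$ is the square of the symmetric matrix $\pair{M^{1/2}}{N^{1/2}}$. If $M,N\succ0$, it also has the inverse $\pair{M^{-1}}{N^{-1}}$. The $i$-th block of $(\Pi\otimes K)\mathbf s$ is $\alpha_iK\bar s$, which gives the formula for $r^i$. Its weighted average gives $\bar r$, and subtraction gives $\Delta r^i$.
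\end{proof}

\subsection{Step 2: The joint model}

We use three models.
\begin{itemize}
\item The \emph{local model} is~\eqref{eq:data}, with the matrices of Section~\ref{sec:problem}.
\item The \emph{global model} is $(\tilde A_t,\tilde B_t,\tilde E_t,\tilde C_t,\tilde S_t,\tilde Q_t,\tilde R_t;\ \Sigma^x,\Sigma^w_t,\Sigma^v_t)$. The matrices that~\eqref{eq:kalman} and~\eqref{eq:riccati} produce from it carry a tilde.
\item The \emph{joint model}, written in bold, pairs each matrix of the local model with its global counterpart. For example, $\mathbf A_t=\pair{A_t}{\tilde A_t}$ and $\boldsymbol\Sigma^w_t=\pair{\Sigma^w_t}{\Sigma^w_t}=I_n\otimes\Sigma^w_t$. By Lemma~\ref{lem:pair}, it has the required definiteness.
\end{itemize}
By the first formula in~\eqref{eq:rows}, equations~\eqref{eq:model} and~\eqref{eq:cost} say exactly that
\begin{equation}\label{eq:joint}
\mathbf x_{t+1}=\mathbf A_t\mathbf x_t+\mathbf B_t\mathbf u_t+\mathbf E_t\mathbf w_t,\qquad
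\mathbf y_t=\mathbf C_t\mathbf x_t+\mathbf S_t\mathbf v_t,\qquad
nJ_n=\Exp\sum_{t=1}^T\big(|\mathbf x_t|^2_{\mathbf Q_t}+|\mathbf u_t|^2_{\mathbf R_t}\big).
\end{equation}
Since initial states and noises are i.i.d.\ across agents, the covariances of $\mathbf x_1$, $\mathbf w_t$ and $\mathbf v_t$ are $\boldsymbol\Sigma^x$, $\boldsymbol\Sigma^w_t$ and $\boldsymbol\Sigma^v_t$. Minimizing $J_n$ over centralized strategies is therefore the problem of Lemma~\ref{lem:lqg} for the joint model.

\subsection{Step 3: The joint gains}

Run~\eqref{eq:kalman} and~\eqref{eq:riccati} on the joint model. Its data are paired matrices, and so are the starting values $\boldsymbol\Sigma_{1|0}=\pair{\Sigma^x}{\Sigma^x}$ and $\mathbf P_{T+1}=\pair00$. Each further matrix is obtained from earlier ones by linear combinations, products, transposes and (Moore--Penrose) inverses. By Lemma~\ref{lem:pair} and induction, each is the pair of its local and global counterparts. In particular,
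\begin{equation}\label{eq:gains}
\mathbf L_t=\pair{L_t}{\tilde L_t},\qquad
\boldsymbol\theta_t=\pair{\theta_t}{\tilde\theta_t},\qquad
\boldsymbol\Sigma_{k|t}=\pair{\Sigma_{k|t}}{\tilde\Sigma_{k|t}},\quad k\in\{t,t+1\}.
\end{equation}

\section{Main results}\label{sec:main}

The gains $L_t,\theta_t$ and $\tilde L_t,\tilde\theta_t$ come from two Kalman recursions and two Riccati recursions, each of the size of one agent. None of the four recursions involves $n$ or $\boldsymbol\alpha$.

\subsection{Solution of Problem~\ref{prob}}

\begin{Theorem}[Estimation, control and separation; {\cite[Theorem~1]{source}}]\label{thm:main}
Consider the system of Section~\ref{sec:problem} under Assumption~\ref{ass}. Starting from $\hat x^i_{1|0}=\mu^x$ and $z_{1|0}=(\frac1n\sum_j\alpha_j)\mu^x$, define
\begin{equation}\label{eq:local}
\begin{aligned}
\hat x^i_{t|t}&=\hat x^i_{t|t-1}+L_t\big(y^i_t-C_t\hat x^i_{t|t-1}-\alpha_i\bar C_tz_{t|t-1}\big)+\alpha_i(\tilde L_t-L_t)\big(\bar y_t-\tilde C_tz_{t|t-1}\big),\\
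\hat x^i_{t+1|t}&=A_t\hat x^i_{t|t}+B_tu^i_t+\alpha_i(\bar A_tz_{t|t}+\bar B_t\bar u_t),
\end{aligned}
\end{equation}
\begin{equation}\label{eq:global}
z_{t|t}=z_{t|t-1}+\tilde L_t\big(\bar y_t-\tilde C_tz_{t|t-1}\big),\qquad
z_{t+1|t}=\tilde A_tz_{t|t}+\tilde B_t\bar u_t .
\end{equation}
\begin{enumerate}
\item[(a)] Under every centralized strategy and for $k\in\{t,t+1\}$, the vectors $\hat x^i_{k|t}$ and $z_{k|t}$ are the conditional means of $x^i_k$ and $\bar x_k$ given $\mathcal H_t$. The conditional covariance of $\mathbf x_k$ is $\pair{\Sigma_{k|t}}{\tilde\Sigma_{k|t}}$, whatever the strategy. Moreover, $\Delta\hat x^i_{k|t}=\hat x^i_{k|t}-\alpha_iz_{k|t}$ obeys the filter of the local model:
\begin{equation}\label{eq:delta}
\Delta\hat x^i_{t|t}=\Delta\hat x^i_{t|t-1}+L_t\big(\Delta y^i_t-C_t\Delta\hat x^i_{t|t-1}\big),\qquad
\Delta\hat x^i_{t+1|t}=A_t\Delta\hat x^i_{t|t}+B_t\Delta u^i_t .
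\end{equation}
\item[(b)] The rule
\begin{equation}\label{eq:strategy}
u^i_t=\theta_t\hat x^i_{t|t}+\alpha_i(\tilde\theta_t-\theta_t)z_{t|t},\qquad i\in\mathbb N_n,\ t\in\mathbb N_T,
\end{equation}
defines an IDSS strategy. It minimizes $J_n$ over all centralized strategies, and hence solves Problem~\ref{prob}. Every solution of Problem~\ref{prob} satisfies~\eqref{eq:strategy} almost surely.
\end{enumerate}
\end{Theorem}

\begin{proof}
Apply Lemma~\ref{lem:lqg} to~\eqref{eq:joint} and substitute~\eqref{eq:gains}. Given $\mathcal H_t$, the joint state $\mathbf x_k$ has the stated covariance and has mean $\hat{\mathbf x}_{k|t}$, where $\hat{\mathbf x}_{1|0}=\Exp\,\mathbf x_1$ and
\[
\hat{\mathbf x}_{t|t}=\hat{\mathbf x}_{t|t-1}+\pair{L_t}{\tilde L_t}\big(\mathbf y_t-\pair{C_t}{\tilde C_t}\hat{\mathbf x}_{t|t-1}\big),\qquad
\hat{\mathbf x}_{t+1|t}=\pair{A_t}{\tilde A_t}\hat{\mathbf x}_{t|t}+\pair{B_t}{\tilde B_t}\mathbf u_t .
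\]
By the three formulas in~\eqref{eq:rows}, the $i$-th block, the weighted average and the $i$-th deviation of these equations are~\eqref{eq:local}, \eqref{eq:global} and~\eqref{eq:delta}, respectively. The initial values also agree. Thus $\hat x^i_{k|t}$ is the $i$-th block of $\hat{\mathbf x}_{k|t}$ and $z_{k|t}$ is its weighted average, which proves (a).

By Lemma~\ref{lem:lqg}(b), a centralized strategy is optimal exactly when $\mathbf u_t=\pair{\theta_t}{\tilde\theta_t}\hat{\mathbf x}_{t|t}$ almost surely for all $t$. The $i$-th block of this rule is~\eqref{eq:strategy}, and its weighted average is $\bar u_t=\tilde\theta_tz_{t|t}$. After we substitute these two expressions into~\eqref{eq:local} and~\eqref{eq:global}, the recursion for $(\hat x^i,z)$ has only $y^i$ and $\bar y$ as inputs. So $u^i_t$ is an affine function of $(y^i_{1:t},\bar y_{1:t})$, and the centralized optimum is an IDSS strategy. The two classes of strategies therefore have the same minimum cost, and (b) follows.
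\end{proof}

\begin{Remark}[Correspondence with~\cite{source}]
In the notation of~\cite{source}, $\theta^\ast_t=\theta_t$, $\bar\theta^\ast_t=\tilde\theta_t$, $\bar P_t=\tilde P_t$, $\bar L_t=\tilde L_t$ and $\bar\Sigma_{k|t}=\tilde\Sigma_{k|t}/n$. Indeed, $P_{T+1}=\tilde P_{T+1}=0$ gives the terminal conditions $P_T=Q_T$ and $\tilde P_T=Q_T+\bar Q_T$. The global filter of~\cite{source} uses the covariances $\Sigma^x/n$, $\Sigma^w_t/n$ and $\Sigma^v_t/n$. In~\eqref{eq:kalman}, this divides $\tilde\Sigma_{k|t}$ and $\tilde F_t$ by $n$ and leaves the gain unchanged. Hence~\eqref{eq:delta} and~\eqref{eq:global} are the two filters in~\cite[(15)--(16)]{source}. The derivation there divides by $\alpha_i$ and by $1-\alpha_i^2/n$, and inverts the innovation covariances. Here these numbers may vanish and these matrices may be singular.
\end{Remark}

\begin{Remark}[A missing term]
The local update displayed in~\cite[Theorem~1]{source} omits the term $-\alpha_i\bar C_tz_{t|t-1}$ of~\eqref{eq:local}. This is a misprint: that theorem computes its estimates from the filters~\cite[(15)--(16)]{source}, and combining them as $\hat x^i=\Delta\hat x^i+\alpha_iz$ gives~\eqref{eq:local}. The two versions agree when $\bar C_t=0$. In general, the omission biases the update by $\alpha_iL_t\bar C_t\Exp[\bar x_t]$. For instance, take the scalar system in which $\alpha_i$, $\mu^x$, $A_t$, $E_t$, $C_t$, $\bar C_t$, $S_t$ and all variances equal $1$, and the other coefficients in~\eqref{eq:model} are zero. The bias at $t=2$ is then $L_2=3/5$.
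\end{Remark}

\begin{Remark}[Large populations]
Since $\Pi\boldsymbol\alpha=\boldsymbol\alpha$, Theorem~\ref{thm:main}(a) gives $\Cov(\bar x_t-z_{t|t})=\tilde\Sigma_{t|t}/n$, the rate stated in~\cite[Theorem~2]{source}. The abstract of~\cite{source} attributes this decay to the global Kalman gain, but that gain does not depend on $n$.
\end{Remark}

\subsection{Extension to correlated noises}

\begin{Theorem}\label{thm:corr}
Let Assumption~\ref{ass} hold. Suppose that $\mathbf x_1,\mathbf w_1,\ldots,\mathbf w_T,\mathbf v_1,\ldots,\mathbf v_T$ are mutually independent Gaussian vectors with the same means as before, and with covariances $\pair{\Sigma^x}{\tilde\Sigma^x}$, $\pair{\Sigma^w_t}{\tilde\Sigma^w_t}$ and $\pair{\Sigma^v_t}{\tilde\Sigma^v_t}$, where both members of each pair are positive semi-definite. Then Theorem~\ref{thm:main} holds with $\tilde\Sigma^x$, $\tilde\Sigma^w_t$ and $\tilde\Sigma^v_t$ as the covariances of the global model.
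\end{Theorem}

\begin{proof}
The i.i.d.\ property across agents was used only in Step~2, to express the joint covariances as pairs of local and global ones. This now holds by hypothesis.
\end{proof}

For example, adding $\alpha_iw^0_t$ to $w^i_t$, where $w^0_t\sim\mathcal N(0,\Gamma_t)$ is an independent common noise, gives the covariance $\pair{\Sigma^w_t}{\Sigma^w_t+n\Gamma_t}$. If $n\geq2$ and all $\alpha_i=1$, every exchangeable Gaussian vector $\mathbf s$ has the required form, since its covariance is $\pair{\frac12\Cov(s^1-s^2)}{n\Cov(\bar s)}$. This includes negatively correlated noises, which fall outside the conditionally i.i.d.\ case mentioned in~\cite{source}. We make no claim for arbitrary correlations.

\subsection{Extension to affine strategies without Gaussianity}

Suppose that the initial states and noises keep their means, covariances and independence, but are not Gaussian. The proof of Lemma~\ref{lem:lqg} still shows that $e_t$ is centered, is the same for all strategies and is uncorrelated with $p_{1:t}$. Under an affine strategy, $u_t-\theta_t\hat x_{t|t}$ is affine in $p_{1:t}$, so~\eqref{eq:value} remains valid. Steps~1--3 are unchanged. Hence the IDSS strategy~\eqref{eq:strategy} is optimal among affine centralized strategies.

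\section{Conclusions}\label{sec:conclusions}

The separation theorem for finite-horizon LQG deep structured teams follows from the classical LQG theorem and the multiplication rule $\pair MN\pair{M'}{N'}=\pair{MM'}{NN'}$. The rule explains why two small Kalman filters and two small Riccati equations suffice. It also explains why decentralization costs nothing in this model: the action that the centralized optimum assigns to an agent depends only on that agent's measurements and on the weighted averages of all measurements.

\end{document}
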